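\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\kl}[2]{D_{KL}(#1\|#2)}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Tight Lower Bounds for Approximate Rejection Sampling\\ of Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block and Polyanskiy showed that selecting an $\epsilon$-approximate sample of a target from independent draws of a proposal can require $\exp(\Theta(D/\epsilon))$ draws when the KL divergence is $D$. We determine how far this bound, and its analogues for other $f$-divergences, can be improved for log-concave targets. With a Gaussian proposal, the worst case is $\exp(\Theta(D\log^2(1/\epsilon)))$ in every dimension. For proposals whose log-density is a polynomial of even degree $k$, the square becomes a $k$th power. No curvature or smoothness bound is assumed. We then find the order of the minimax exponent over all proposals, as a function of dimension, divergence and accuracy, and show that in high dimension no proposal improves on the Gaussian. Finally, we prove lower bounds for every individual log-concave target and characterize when $e^{(1+o(1))D}$ is a sharp threshold. One consequence is a dimension-free reverse Pinsker inequality.
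\end{abstract}

\section{Introduction}

A sampler is handed $n$ independent draws from a proposal $\mu$ and must return one of them, so that the law of the returned point is within total variation $\epsilon$ of a target $\nu$. Block and Polyanskiy \cite{BP} found the worst-case cost of this task under a constraint $D_f(\nu\|\mu)\le D$. Up to a logarithmic factor it is $(f')^{-1}(\Theta(D/\epsilon))$, which for KL divergence is $\exp(\Theta(D/\epsilon))$.

Their lower bound hides mass $2\epsilon$ on a set that the proposal almost never visits. Such a spike can be added to any nonatomic proposal, so regularity of the proposal alone cannot improve the bound. Many targets of interest, however, are log-concave, and the spiked targets are not. It is not clear that this helps in high dimension, because the available bounds on the likelihood ratio of a log-concave law deteriorate with the dimension \cite{MM}. This suggests the following question:
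\begin{quotation}
\textit{How much of the lower bound for approximate rejection sampling survives when the target is log-concave?}
\end{quotation}
For KL divergence and a Gaussian proposal, we show that the worst case in every dimension is
\[
\log n=\Theta\left(D\log^2(1/\epsilon)\right).
\]
The dependence on $1/\epsilon$ thus improves from exponential to quasi-polynomial, and no further. The exponential dependence on $D$ cannot be improved for any log-concave target at all.

Earlier work is discussed in Appendix \ref{app:related}. Our contributions are as follows.
\begin{itemize}
\item Theorems \ref{thm:upper} and \ref{thm:lower} give matching exponents for every superlinear $f$ with $f(0)<\infty$, for proposals with polynomial log-density. Proposition \ref{prop:degree} shows how the lower bound of \cite{BP} returns as the degree grows to $\log(1/\epsilon)$.
\item Theorem \ref{thm:minimax} gives a lower bound against \emph{every proposal}, including heavy-tailed ones. It is tight, up to a universal factor in the exponent, in all three parameters.
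\item Proposition \ref{prop:every} and Theorem \ref{thm:instance} give lower bounds for \emph{every log-concave target}. For Gaussian proposals they yield a necessary and sufficient condition for a sharp threshold, and they remove the dimension from an inequality of Meckes and Meckes \cite{MM}.
\item Section \ref{sec:online} records a consequence for smoothed online learning.
\end{itemize}

\paragraph{Notation} The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\gamma$ for the standard Gaussian measure on $\rr^d$, $W_2$ for the quadratic Wasserstein distance, and $E$ for a standard exponential variable independent of everything else. A measure and its Lebesgue density share a symbol. Throughout, $\ell=\log(1/\epsilon)$.

\section{Problem Setup and Notation}\label{sec:setup}

Let $f:[0,\infty)\to[0,\infty)$ be convex, with right derivative $f'$ and $f(1)=f'(1)=0$. We call $f$ \emph{superlinear} if $f'$ is unbounded, and put $(f')^{-1}(u)=\inf\{x>0:f'(x)\ge u\}$. For $\nu\ll\mu$ with likelihood ratio $g=d\nu/d\mu$, let $D_f(\nu\|\mu)=\ee_\mu f(g)$. KL divergence corresponds to $f'(x)=\log x$.

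\begin{definition}
For $0<\epsilon<1$, let $N_\epsilon=N_\epsilon(\nu\|\mu)$ be the least $n$ for which some possibly randomized rule selects an index $j^*$ from independent $X_1,\dots,X_n\sim\mu$ with $\tv(P_{X_{j^*}},\nu)\le\epsilon$.
\end{definition}

\begin{definition}
A probability measure on $\rr^d$ is \emph{log-concave} if it has density $e^{-W}$ with $W:\rr^d\to(-\infty,\infty]$ convex. It has \emph{degree $k$} if it has density $e^{-V}$ with $V$ a polynomial of degree at most $k$, where $k\ge2$.
\end{definition}

The measures of degree two are the Gaussians. Those of higher degree may be multimodal, and we place no bound on the coefficients of $V$.

For $M>0$ define
\[
\cE_M=\ee_\mu(g-M)_+=\ee_\nu(1-M/g)_+=1-\ee_\mu\min(g,M).
\]
This decreases continuously from $1$ to $0$. Let $M_\epsilon$ be the least $M$ with $\cE_M=\epsilon$. The next lemma is a convenient form of arguments in \cite{BP,FW}, and is proved in Appendix \ref{app:three}.

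\begin{lemma}\label{lem:basic}
If $N_\epsilon<\infty$, then every measurable $A$ satisfies $\nu(A)\le N_\epsilon\,\mu(A)+\epsilon$. If $\nu\ll\mu$, then
\[
M_\epsilon\le N_\epsilon\le\lceil(1+\ell)M_\epsilon\rceil .
\]
\end{lemma}

\section{Sample Complexity for Log-Concave Targets}\label{sec:main}

For superlinear $f$, $D>0$ and $\epsilon\le1/e$, the answer is governed by
\begin{equation}\label{eq:psi}
\Psi_k(f,D,\epsilon)=\inf_{1\le t\le\ell}\left(\frac{\ell}{t}\right)^k\Lambda_D(t),
\qquad \Lambda_D(t)=t+\log\left[(f')^{-1}(De^t)\right].
\end{equation}
The choice $t=\ell$ corresponds to the bound of \cite{BP}. A smaller $t$ uses that bound at the coarser accuracy $e^{-t}$ and then extrapolates. We state the upper bound first.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\nu$ be log-concave and let $\mu$ have degree $k$, in any dimension. If $f$ is superlinear, $D_f(\nu\|\mu)\le D$ and $\epsilon\le1/e$, then
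\[
\log(N_\epsilon/\epsilon)\le17^k\,\Psi_k(f,D,\epsilon).
\]
\end{theorem}

\begin{example}[KL Divergence]\label{ex:kl}
Here $\Lambda_D(t)=t+De^t$, so $\Psi_2=\Theta(D\ell^2)$ for $D\ge1$. A Gaussian proposal therefore needs at most $\exp(CD\ell^2)$ samples.
\end{example}

\begin{example}[Between KL and R\'enyi]\label{ex:between}
Let $f'(x)=\exp((\log x)^\alpha)-1$ for $x\ge1$, with $0<\alpha<1$ and $D$ fixed. The exponent in \cite{BP} has order $\ell^{1/\alpha}$, while $\Psi_k$ has order $\ell^{\min(k,1/\alpha)}$.
\end{example}

\begin{example}[R\'enyi Divergence]
At order $\lambda>1$, the rate $\epsilon^{-1/(\lambda-1)}$ of \cite{BP} is already polynomial, and its power cannot be lowered uniformly in $D$. Indeed, if $0<\tau^2-1<1/(\lambda-1)$, then $\mathcal N(0,\tau^2)$ has finite divergence from $\mathcal N(0,1)$. Lemma \ref{lem:basic}, applied to a half-line of target mass $2\epsilon$, gives $N_\epsilon\ge\epsilon^{-(\tau^2-1)+o(1)}$.
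\end{example}

The log-likelihood ratio $V-W$ need not be smooth, convex or concave. Nevertheless, $\log M_\epsilon$ is exactly a quantile of a polynomial.

\begin{lemma}\label{lem:lift}
Let $\nu$ be log-concave, let $\mu$ have degree $k$, and put $P=\log g(X)-E$ with $X\sim\nu$. Then $P$ is a polynomial of degree at most $k$ in a log-concave random vector. Moreover,
\[
\pp(P>\log M)=\cE_M,\qquad \pp(P\le-t)\le e^{-t},\qquad \ee P=\kl\nu\mu-1 .
\]
\end{lemma}
\begin{proof}
Let $U=W(X)+E$. The pair $(X,U)$ has density $e^{-u}$ on the convex set $\{u\ge W(x)\}$, so it is log-concave, and $P=V(X)-U$. Conditioning on $X$ gives $\pp(P>\log M)=\ee_\nu(1-M/g)_+$. Hence $\pp(P\le-t)=\ee_\mu\min(g,e^{-t})\le e^{-t}$. The formula for the mean is immediate.
\end{proof}

We can now use the inequality of Nazarov, Sodin and Volberg \cite{NSV} (see \cite{Fra} for general log-concave measures). It says that a polynomial $P$ of degree at most $k$ in a log-concave vector satisfies
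\begin{equation}\label{eq:nsv}
\pp\left(|P|>(4\lambda)^ka\right)\le\pp(|P|>a)^\lambda\qquad\text{for all }a>0,\ \lambda\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $t\in[1,\ell]$ and let $M=(f')^{-1}(De^t)\ge1$. Since $f(x)\ge f'(M)(x-M)_+$ and $f'(M)\ge De^t$, we have $\cE_M\le e^{-t}$. By Lemma \ref{lem:lift},
\[
\pp(|P|>\Lambda_D(t))\le2e^{-t}\le e^{-t/4}.
\]
Taking $\lambda=4\ell/t$ in \eqref{eq:nsv} gives $\log M_\epsilon\le(16\ell/t)^k\Lambda_D(t)$. Lemma \ref{lem:basic} then yields $\log(N_\epsilon/\epsilon)\le16^k\Psi_k+3\ell$. The claim follows because $\Psi_k\ge\ell$.
\end{proof}

We now show that \eqref{eq:psi} accounts for all of the benefit of log-concavity. No growth or regularity condition on $f$ is needed.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k$ be even, let $d\ge1$, and let $\mu\propto\exp(-\sum_{i\le d}x_i^k)$. There is $\epsilon_k>0$, depending only on $k$, with the following property. For every superlinear $f$, every positive $D\ge2f(0)$ and every $\epsilon\le\epsilon_k$, some log-concave $\nu$ satisfies $D_f(\nu\|\mu)\le D$ and
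\[
\log(N_\epsilon/\epsilon)\ge(8k)^{-k}\,\Psi_k(f,D/22,\epsilon).
\]
\end{theorem}

The proof is in Appendix \ref{app:three}. The hard target replaces the potential $x^k$ by one of its tangent lines on an interval. Its likelihood ratio passes through every intermediate value, so it must respect the divergence budget at every scale. This is where the infimum in \eqref{eq:psi} comes from.

The two theorems determine $\log(N_\epsilon/\epsilon)$ up to a factor depending on $k$ and, as in \cite{BP}, a constant factor in $D$. The problem is affinely invariant, so the case $k=2$ covers every Gaussian proposal. Thus the exponent $D\ell^2$ in Example \ref{ex:kl} is tight for $D\ge2$ and small $\epsilon$. In Example \ref{ex:between}, log-concavity improves the order of the exponent exactly when $\alpha<1/k$.

For KL divergence we can also follow the dependence on the degree.

\begin{proposition}[Lower Bound, Growing Degree]\label{prop:degree}
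Let $D\ge1$, $\ell\ge4$ and $r=\log(1/(2\epsilon))$, and let $2\le k\le r$ be even. Taking the supremum over log-concave $\nu$ and degree $k$ proposals $\mu$ with $\kl\nu\mu\le D$,
\[
\frac D4\cdot\frac{r^k}{k!}\le\sup\log N_\epsilon\le2D\left(\frac{17e\,\ell}{k}\right)^k .
\]
The lower bound is attained with a Laplace target and a log-concave proposal.
\end{proposition}

For the largest permitted $k$, Stirling's formula makes the left side at least $cD/(\epsilon\sqrt\ell)$. Degree $\log(1/\epsilon)$ therefore nearly restores the lower bound of \cite{BP}, even when both measures are log-concave.

\section{Lower Bounds for Every Proposal and Every Target}\label{sec:every}

Theorem \ref{thm:lower} leaves two possible routes to improvement. A different proposal might serve the same targets better, or the hard targets might be exceptional. We take these in turn.

\begin{theorem}[Lower Bound, Every Proposal]\label{thm:minimax}
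Let $d\ge1$, $D\ge1$ and $\ell\ge8$. Let $\mathcal C$ be the set of log-concave $\nu$ on $\rr^d$ with $\kl\nu\gamma\le D$, and put
\[
\Phi=D+d\log\left(1+\frac{D\min(\ell,d)^2}{d}\right)+\log\ell .
\]
Then
\[
c\,\Phi\le\inf_\mu\,\sup_{\nu\in\mathcal C}\,\log N_\epsilon(\nu\|\mu)\le C\,\Phi,
\]
where the infimum is over all probability measures on $\rr^d$. One proposal, depending only on $d$, attains the upper bound for all $D$ and $\epsilon$.
\end{theorem}

For fixed $d$ and $D$, a heavy-tailed proposal reduces the cost to a power of $\log(1/\epsilon)$. Once $d\ge D\ell^2$, however, $\Phi=\Theta(D\ell^2)$, and no proposal improves the order of the Gaussian exponent. The reason is that a target can have an exponential tail in any one direction, and a proposal cannot cover all directions at once. The proofs for this section are in Appendix \ref{app:four}.

Next we consider individual targets. For general pairs, a large KL divergence does not imply that sampling is hard, since it may come from an event of negligible probability. Log-concavity rules this out.

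\begin{proposition}[Lower Bound, Every Target]\label{prop:every}
If $\nu$ is log-concave and $\mu$ has degree $k$, then for all $0<\epsilon<1$,
\[
\kl\nu\mu\le1+\left(\frac{8k}{1-\epsilon}\right)^k\log\frac{2N_\epsilon}{1-\epsilon}.
\]
\end{proposition}

If $\tv(\nu,\mu)\le1-\delta$, then $N_{1-\delta}=1$, so the KL divergence is bounded in terms of $k$ and $\delta$. Theorem \ref{thm:upper} then gives $\log N_\epsilon=O_{k,\delta}(\ell^k)$. A total variation constraint, which is useless in general \cite[Proposition 4]{BP}, is therefore enough here.

For Gaussian proposals we can identify the leading constant. Let $C_P(\nu)$ be the Poincar\'e constant, that is, the least $K$ such that $\Var_\nu h\le K\,\ee_\nu|\nabla h|^2$ for all locally Lipschitz $h$.

\begin{theorem}\label{thm:instance}
Let $\nu$ be log-concave, let $\mu=\gamma$, and put $D=\kl\nu\gamma$ and $\kappa=\sqrt{1+C_P(\nu)}$. For all $0<\epsilon<1$,
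\begin{equation}\label{eq:instance}
\sqrt D-C\kappa\log\frac e{1-\epsilon}\le\sqrt{\log N_\epsilon}\le\sqrt D+C\kappa\log\frac e\epsilon .
\end{equation}
Moreover, for a universal $\epsilon_0\in(0,1/4]$,
\begin{equation}\label{eq:window}
\log N_{\epsilon_0}-\log N_{1-\epsilon_0}\ge c\kappa^2-C .
\end{equation}
\end{theorem}

The recently proved Kannan--Lov\'asz--Simonovits conjecture \cite[Theorem 1.1]{BKL} gives
\[
\|\Cov\nu\|_{\mathrm{op}}\le C_P(\nu)\le C\|\Cov\nu\|_{\mathrm{op}}
\]
for log-concave $\nu$. We use it only to state the following immediate consequence in terms of covariances.

\begin{corollary}
Let $\nu_j$ be log-concave measures, in arbitrary dimensions, with $D_j=\kl{\nu_j}\gamma\to\infty$. Then $\log N_\epsilon(\nu_j\|\gamma)=(1+o(1))D_j$ for every fixed $\epsilon\in(0,1)$ if and only if $\|\Cov\nu_j\|_{\mathrm{op}}=o(D_j)$. If the covariances are bounded, then $\log N_\epsilon=D_j+O_\epsilon(\sqrt{D_j})$.
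\end{corollary}

The same method bounds from below the error made with a single sample. Write $H^2(\nu,\gamma)=\ee_\gamma(\sqrt g-1)^2$, and recall that $H^2\le2\tv$.

\begin{corollary}[Reverse Pinsker Inequality]\label{cor:pinsker}
If $\nu$ is log-concave and $\tv(\nu,\gamma)\le1/2$, then $\kl\nu\gamma\le CH^2(\nu,\gamma)$.
\end{corollary}

\section{Smoothed Online Learning}\label{sec:online}

In $f$-smoothed online learning, the conditional law $p_t$ of each context has bounded $f$-divergence from a base measure. For log-concave $p_t$, a KL constraint implies a much stronger one.

\begin{corollary}\label{cor:online}
Let $0<\sigma\le1$. Let $f$ vanish on $[0,1]$, with $f'(x)=\exp(c_0\sqrt{\sigma\log x})-1$ for $x\ge1$, where $c_0$ is a small universal constant. Every log-concave $\nu$ with $\kl\nu\gamma\le1/\sigma$ has $D_f(\nu\|\gamma)\le1$.
\end{corollary}
\begin{proof}
Since $f(x)=\int_1^\infty(x-M)_+f''(M)\,dM$, Lemma \ref{lem:lift} gives $D_f(\nu\|\gamma)=\ee f'(e^P)$. By Example \ref{ex:kl}, $\pp(\sqrt{\sigma P_+}>Ct)\le e^{-t}$ for all $t\ge1$. The expectation is therefore at most $1$ when $c_0$ is small.
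\end{proof}

Consider a binary class of VC dimension $v$ with a convex Lipschitz loss. When $D_f(p_t\|\gamma)\le1$, Theorem 11 of \cite{BP} gives an oracle-efficient algorithm whose expected regret is of order at most
\[
\inf_{\alpha>0}\left\{\alpha T+\sqrt{vT\log T\cdot(f')^{-1}(1/\alpha)}\right\}.
\]
Apply it with the $f$ of Corollary \ref{cor:online} and $1/\alpha=f'(\sqrt T)$. Against log-concave adversaries with $\kl{p_t}\gamma\le1/\sigma$, the regret is
\[
O\left(Te^{-c\sqrt{\sigma\log T}}+T^{3/4}\sqrt{v\log T}\right).
\]
Under the KL constraint alone, the same theorem gives a leading term $T/(\sigma\log T)$. We do not claim a matching regret lower bound, and leave its existence open.

\begin{thebibliography}{99}\small
\bibitem{BKL} P.~Bizeul, B.~Klartag and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem{BP} A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT}, 2023. arXiv:2302.04658.
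\bibitem{BS} A.~Block and A.~Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
\bibitem{BM1} S.~Bobkov and M.~Madiman. Concentration of the information in data with log-concave distributions. \emph{Ann. Probab.} 39, 2011.
\bibitem{BM2} S.~Bobkov and M.~Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{Bor} C.~Borell. Diffusion equations and geometric inequalities. \emph{Potential Anal.} 12, 2000.
\bibitem{Bou} J.~Bourgain. On the distribution of polynomials on high dimensional convex sets. \emph{Geometric Aspects of Functional Analysis}, 1991.
\bibitem{Bro} A.~Brown. Convergence of independence Metropolis--Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531, 2026.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\rr^n$. \emph{Math. Res. Lett.} 8, 2001.
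\bibitem{CHR} F.~C\'erou, P.~H\'eas and M.~Rousset. Entropy minimizing distributions are worst-case optimal importance proposals. arXiv:2212.04292, 2022.
\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{Che} W.-K.~Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351, 2023.
\bibitem{EL} R.~Eldan and J.~R.~Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.} 167, 2018.
\bibitem{FW} G.~Flamich and L.~Wells. Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363, 2024.
\bibitem{Fol} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. \emph{Stochastic Differential Systems}, 1985.
\bibitem{Fra} M.~Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electron. J. Probab.} 14, 2009.
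\bibitem{KV} Y.~Kook and S.~Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. \emph{STOC}, 2025.
\bibitem{Leh} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{Liu} Y.~Liu. The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.} 25, 2020.
\bibitem{MM} E.~Meckes and M.~Meckes. On the equivalence of modes of convergence for log-concave measures. \emph{Geometric Aspects of Functional Analysis}, 2014. arXiv:1312.3094.
\bibitem{Mil} E.~Milman. On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.} 177, 2009.
\bibitem{NSV} F.~Nazarov, M.~Sodin and A.~Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. \emph{St. Petersburg Math. J.} 14, 2003.
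\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{Sal} J.~Salez. Cutoff for non-negatively curved diffusion processes. Preprint, 2025.
\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Rejection and Importance Sampling}
The selection problem and its connection with $\cE_M$ are from \cite{BP}. Flamich and Wells \cite{FW} refined the upper bound and studied the truncation used in Lemma \ref{lem:basic}. Block and Shetty \cite{BS} treat normalizing constants and importance sampling under $f$-divergence constraints. Chatterjee and Diaconis \cite{CD} showed that importance sampling has a threshold at $e^D$ provided that the log-likelihood ratio concentrates, and Brown \cite{Bro} studies the corresponding cutoff for independence Metropolis--Hastings. Theorem \ref{thm:instance} determines which log-concave targets have such a threshold in the selection problem. Its criterion resembles the product condition for cutoff of diffusions \cite{Sal}. Worst-case optimal proposals for importance sampling are studied in \cite{CHR}.

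\paragraph{Log-Concave Likelihood Ratios}
The closest earlier estimate that we know is due to Meckes and Meckes \cite[Proposition 7]{MM}. For isotropic log-concave $\nu$, their proof shows that $\nu(g\ge R)\le e^{-c\sqrt{\log R}}$ once $\log R\ge Cd\log(d+1)$. This gives $\log N_\epsilon(\nu\|\gamma)=O(d\log(d+1)+\ell^2)$. Combining the tail bound with \cite{BM1}, they obtain a reverse Pinsker inequality whose constant is at least linear in $d$. Example \ref{ex:kl} and Corollary \ref{cor:pinsker} require no isotropy and have no dependence on $d$.

\paragraph{Techniques}
Dimension-free distributional inequalities for polynomials go back to \cite{Bou,CW,NSV}. Lifting to the epigraph is a known device in log-concave sampling; see \cite{KV}. Here it serves to turn the optimal selection error into a polynomial tail. Lemma \ref{lem:triangle} below uses the stochastic control method of \cite{Fol,Bor,Leh,EL}. Convexity in the control is also exploited in \cite{Che}, and our estimate at time $1/2$ follows the idea of Wasserstein continuity of entropy in \cite{PW}.

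\section{Facts about Log-Concave Measures}\label{app:facts}

Let $\nu$ be log-concave on $\rr^d$ and let $D=\kl\nu\gamma$, which is always finite. Besides \eqref{eq:nsv}, we use the following known results.
\begin{enumerate}
\item[(F1)] (Pr\'ekopa--Leindler.) If nonnegative functions satisfy $p(\frac{x+y}2)\ge\sqrt{p_0(x)p_1(y)}$ for all $x,y$, then $(\int p)^2\ge\int p_0\int p_1$. Convolution preserves log-concavity.
\item[(F2)] (Gromov--Milman; \cite[Theorem 1.2]{Mil}.) Every $1$-Lipschitz $h$ satisfies $\nu(|h-\ee_\nu h|\ge r)\le\exp(1-cr/\sqrt{C_P(\nu)})$.
\item[(F3)] (\cite[Theorems 1.5 and 1.6]{Mil}.) Up to universal factors, $\sqrt{C_P(\nu)}$ equals both the supremum of $\ee_\nu|h-\ee_\nu h|$ over $1$-Lipschitz $h$ and the supremum of $\ee_\nu\dist(X,S)$ over sets with $\nu(S)\ge1/2$.
\item[(F4)] (\cite{Tal} and \cite{Liu}.) We have $W_2^2(\nu,\gamma)\le2D$, and $W_2^2(\rho,\nu)\le2C_P(\nu)\chi^2(\rho\|\nu)$ for every $\rho$.
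\item[(F5)] (\cite{BM2}.) We have $\log\sup\nu\le d+\int\nu\log\nu$. In particular, $\sup\nu\le e^{d+D}$.
\end{enumerate}
For $1$-Lipschitz $h$, (F4) gives $\ee_\nu|h-\ee_\nu h|\le2\ee_\nu|h-\ee_\gamma h|\le2(1+\sqrt{2D})$. Thus (F3) and (F4) imply
\begin{equation}\label{eq:cp}
C_P(\nu)\le C(1+D),\qquad \ee_\nu|X|\le\sqrt d+\sqrt{2D}.
\end{equation}

We also need the F\"ollmer process \cite{Fol,Leh,EL}. Suppose that $\kl\pi\gamma<\infty$, and let $(X_t)_{t\le1}$ be Brownian motion reweighted by $\frac{d\pi}{d\gamma}(X_1)$. The law $\pi_t$ of $X_t$ is that of $tX_1+\sqrt{t(1-t)}Z$, with $X_1\sim\pi$ and $Z\sim\gamma$ independent. Let $\gamma_t=\mathcal N(0,tI)$ and $F_t=\log(d\pi_t/d\gamma_t)$. Then $dX_t=\nabla F_t(X_t)\,dt+dB_t$ for a Brownian motion $B$. The drift $\nabla F_t(X_t)$ is a martingale on $(0,1)$, and
\begin{equation}\label{eq:follmer}
\kl{\pi_t}{\gamma_t}=\frac12\int_0^t\ee|\nabla F_s(X_s)|^2\,ds,\qquad 0<t\le1 .
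\end{equation}

\section{Proofs from Sections \ref{sec:setup} and \ref{sec:main}}\label{app:three}

\subsection{Proof of Lemma \ref{lem:basic}}
A union bound gives $\pp(X_{j^*}\in A)\le n\mu(A)$, which proves the first claim. Taking $A=\{g>N_\epsilon\}$ gives $M_\epsilon\le N_\epsilon$.

For the upper bound, put $M=M_\epsilon$ and accept each sample with probability $\min(1,g/M)$. Return the first accepted sample, or $X_1$ if there is none. Each sample is accepted with probability $(1-\epsilon)/M$, and an accepted sample has $\mu$-density $\min(g,M)/(1-\epsilon)$. Since $(1-\epsilon)(1+\ell)\ge\ell$, with $n\ge(1+\ell)M$ some sample is accepted with probability at least $1-\epsilon$. The output law and $\nu$ then both dominate the measure $\min(g,M)\mu$, whose mass is $1-\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
It suffices to treat $d=1$, since the other coordinates can be given the same law under both measures. Put $D'=D/22$, $\Psi=\Psi_k(f,D',\epsilon)$ and $a=\Psi/\ell^k$. By \eqref{eq:psi},
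\begin{equation}\label{eq:budget}
\log\left[(f')^{-1}(D'e^t)\right]\ge at^k-t\qquad(1\le t\le\ell).
\end{equation}
Define $B>0$ by $B^{k-1}=4^k/a$. If $B>\ell/2$, then $\Psi\le8^k\ell$ and the choice $\nu=\mu$ suffices. We therefore assume $B\le\ell/2$, and we take $\epsilon_k\le e^{-3}$.

\paragraph{Construction}
Let $b=B^{1/k}$ and $\beta=kb^{k-1}$. The tangent to $x^k$ at $b$ is $w(x)=\beta x-(k-1)B$. For $x\ge b$ we have $w(x)\ge B$, so $w(x)/\beta\le x\le kw(x)/\beta$. Since $\beta^k=(4k)^k/a$,
\begin{equation}\label{eq:tangent}
a\left(\frac{w(x)}{4k}\right)^k\le x^k\le a\left(\frac{w(x)}4\right)^k\qquad(x\ge b).
\end{equation}
Define $b\le x_0<x_1$ by $w(x_0)=\ell/2$ and $w(x_1)=\ell$, and put
\[
G(x)=\begin{cases}0,&x\le b,\\ x^k-w(x),&b\le x\le x_1,\\ x_1^k-\ell,&x\ge x_1.\end{cases}
\]
Let $W=x^k-G$, $I=\int e^{-W}$ and $\nu=e^{-W}/I$. The derivative of $W$ is $\beta$ on $(b,x_1)$ and $kx^{k-1}$ outside $[b,x_1]$. It is nondecreasing, so $\nu$ is log-concave. Since $G\ge0$, the likelihood ratio satisfies $g\le e^G$. Also $W\ge w$ on $[b,\infty)$, with equality on $[b,x_1]$.

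We claim that
\begin{equation}\label{eq:norm}
1/4\le\beta I\le2k\ell+1 .
\end{equation}
If $b\ge1$, then $\beta\ge2$ and $I\ge2/e$. If $b<1$, then $\beta I\ge e^{-B}-e^{-\ell}\ge e^{-1}-e^{-3}$. For the upper bound, use $\int e^{-x^k}\le2$, $\beta\int_b^\infty e^{-w}\le1$ and $\beta\le k\ell$. In particular, for $X\sim\nu$, the density of $w(X)$ at any $u\ge B$ is at most $4e^{-u}$.

\paragraph{The divergence}
For $x>b$, let $t=t(x)=\max\{1,\frac12\min(w(x),\ell)\}\in[1,\ell]$. By \eqref{eq:tangent}, $G(x)\le a(t/2)^k\le at^k/4$. Since $t\ge B/2$, we also have $at^{k-1}\ge2^{k+1}\ge8$. Hence $G(x)<at^k-t$, and \eqref{eq:budget} gives $f'(g(x))\le D'e^{t(x)}$.

Now $f(y)\le f(0)$ for $y\le1$, and $f(y)\le yf'(y)$ for $y>1$. As $g(x)>1$ only if $x>b$,
\[
D_f(\nu\|\mu)\le f(0)+D'\,\ee_\nu\left[e^{t(X)};X>b\right]
\le f(0)+D'\left(e+\int_0^\infty4e^{-u/2}\,du\right)\le D .
\]

\paragraph{The sample size}
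Let $A=[x_0,\infty)$. By \eqref{eq:norm},
\[
\nu(A)\ge\frac{e^{-\ell/2}-e^{-\ell}}{2k\ell+1}\ge2\epsilon
\]
once $\epsilon_k$ is small enough. The inequality $(x_0+y)^k\ge x_0^k+y^k$ for $y\ge0$ gives $\mu(A)\le e^{-x_0^k}$. Lemma \ref{lem:basic} and \eqref{eq:tangent} now give
\[
\log(N_\epsilon/\epsilon)\ge x_0^k\ge a\left(\frac{\ell}{8k}\right)^k=(8k)^{-k}\Psi .
\]
This proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:degree}}
The upper bound is Theorem \ref{thm:upper} with $t=k$ in \eqref{eq:psi}. For the lower bound, take
\[
\nu(x)=\tfrac12e^{-|x|},\qquad \mu(x)=\frac1Z\,\gamma(x)\exp\left(-\frac{Dx^k}{2\,k!}\right).
\]
Since $\ee_\gamma X^k\le k!/2$, Jensen's inequality gives $e^{-D/4}\le Z\le1$. Since $\ee_\nu X^k=k!$,
\[
\kl\nu\mu=\tfrac12\log(\pi/2)+D/2+\log Z\le D .
\]
The set $A=\{|x|\ge r\}$ has $\nu(A)=2\epsilon$ and $\gamma(A)\le e^{-r^2/2}\le\epsilon$. Therefore
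\[
\log N_\epsilon\ge\log\frac{\epsilon}{\mu(A)}\ge\frac D2\cdot\frac{r^k}{k!}-\frac D4\ge\frac D4\cdot\frac{r^k}{k!},
\]
where the last step uses $k\le r$. \qed

\section{Proofs from Section \ref{sec:every}}\label{app:four}

\subsection{Proof of Theorem \ref{thm:minimax}}
Write $\tau=\min(\ell,d)$.

\paragraph{Lower bound}
Fix $\mu$ and let $n=\sup_{\nu\in\mathcal C}N_\epsilon(\nu\|\mu)$, which we may assume finite. Partition $\rr^d$ into $m=\lfloor e^D\rfloor\ge2$ parallel slabs of equal Gaussian measure. Some slab $A$ has $\mu(A)\le1/m$, and $\gamma(\cdot\mid A)\in\mathcal C$. For this target, the error is at least the probability that no sample falls in $A$. Thus $\epsilon\ge(1-1/m)^n\ge e^{-2n/m}$, so $n\ge e^D\ell/4$ and
\begin{equation}\label{eq:slab}
\log n\ge D+\tfrac13\log\ell .
\end{equation}
This suffices when $d=1$.

Suppose that $d\ge2$, and put $s=\sqrt{2D}$ and $t=\tau/16$. For a unit vector $\theta$, let $\nu_\theta$ be the law of $s(E-1)\theta+Z$, where $Z$ is standard Gaussian on $\theta^\perp$. This law is log-concave, and
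\[
\kl{\nu_\theta}\gamma=\frac{s^2}2+\frac12\log(2\pi)-1-\log s\le D .
\]
Consider the set
\[
A_\theta=\left\{x:\langle x,\theta\rangle\ge st,\ |x-\langle x,\theta\rangle\theta|^2\le2d\right\}.
\]
By independence and Markov's inequality, $\nu_\theta(A_\theta)\ge e^{-t-1}/2$. As $\epsilon\le e^{-t-3}$, Lemma \ref{lem:basic} gives $n\mu(A_\theta)\ge e^{-t-3}$ for every $\theta$.

Now let $\theta$ be uniform on the sphere and fix $x\ne0$. If $x\in A_\theta$, then $\sin^2\angle(x,\theta)\le z$, where $z=(1+Dt^2/d)^{-1}$. This squared sine has density proportional to $u^{(d-3)/2}(1-u)^{-1/2}$ on $(0,1)$. Substituting $u=zv$ shows that it is at most $z$ with probability at most $z^{(d-1)/2}\le z^{d/4}$. The origin lies in no $A_\theta$. Averaging over $\theta$ therefore gives
\[
\log n\ge\frac d4\log\left(1+\frac{Dt^2}d\right)-t-3 .
\]
Since $D\ge1$ and $t\le d/16$, we have $\frac d8\log(1+Dt^2/d)\ge\frac1{16}\min(d,t^2)\ge t-4$. By concavity of the logarithm,
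\[
\log n\ge\frac d8\log\left(1+\frac{Dt^2}d\right)-7\ge\frac d{2048}\log\left(1+\frac{D\tau^2}d\right)-7 .
\]
Together with \eqref{eq:slab}, which also gives $\log n\ge1$, this proves $\log n\ge c\Phi$.

\paragraph{Upper bound}
Let $\mu_0$ be the mixture, with weights $2^{-j}$ for $j\ge1$, of the uniform laws on the centered balls of radius $2^j\sqrt d$. We use the proposal $\mu=(\gamma+\mu_0)/2$.

If $D\tau^2<d$, then $\tau=\ell$ and $\Phi\ge D\ell^2/2$. In this case the bound follows from $M_\epsilon(\nu\|\mu)\le2M_\epsilon(\nu\|\gamma)$, Example \ref{ex:kl} and Lemma \ref{lem:basic}.

Suppose that $D\tau^2\ge d$, so that $\Phi\ge d\log2$. A ball of radius $\sqrt d$ has volume at most $C^d$, so
\begin{equation}\label{eq:proposal}
\mu(x)\ge C^{-d}\left(1+|x|/\sqrt d\right)^{-(d+1)}.
\end{equation}
Fix $\nu\in\mathcal C$. By (F2) and \eqref{eq:cp}, there is a universal $C_1$ such that, with $R=C_1\sqrt{d+D}$,
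\begin{equation}\label{eq:tail}
\nu(|X|\le R)\ge\tfrac12,\qquad\nu\left(|X|\ge R+C_1\sqrt D\,u\right)\le e^{-u}\quad(u\ge0).
\end{equation}
Put $u=u(x)=(|x|-3R)_+/(2C_1\sqrt D)$. We claim that
\begin{equation}\label{eq:pointwise}
\nu(x)\le4^{d+1}e^{d+D-2u}.
\end{equation}
For $u=0$ this follows from (F5). Otherwise, integrate the inequality $\nu(\frac{x+y}2)\ge\nu(y)\sqrt{\nu(x)/\sup\nu}$ over $|y|\le R$. Every midpoint has norm at least $R+C_1\sqrt D\,u$, so $2^de^{-u}\ge\frac12\sqrt{\nu(x)/\sup\nu}$. Now (F5) gives \eqref{eq:pointwise}.

By \eqref{eq:tail}, the set $\{u(x)\le\ell\}$ has $\nu$-measure at least $1-\epsilon$. On this set $1+u\le2\tau(1+u/d)$, and hence
\[
1+|x|/\sqrt d\le C\left(1+\tau\sqrt{D/d}\right)(1+u/d).
\]
Since $(d+1)\log(1+u/d)\le2u$, the bounds \eqref{eq:proposal} and \eqref{eq:pointwise} give, on the same set,
\[
\log g(x)\le D+Cd+(d+1)\log\left(1+\tau\sqrt{D/d}\right)\le C\Phi .
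\]
Thus $\log M_\epsilon\le C\Phi$, and Lemma \ref{lem:basic} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:every}}
Let $\delta=1-\epsilon$ and $a=\log(2N_\epsilon/\delta)$. Lemmas \ref{lem:basic} and \ref{lem:lift} give $\pp(P\le a)\ge\delta$ and $\pp(P<-a)\le\delta/2$. Hence $\pp(|P|>a)\le e^{-\delta/2}$. By \eqref{eq:nsv}, $|P|$ is stochastically dominated by $a\,4^k\max(1,2E/\delta)^k$. Therefore
\[
\kl\nu\mu-1\le\ee|P|\le a(8/\delta)^k(1+k!)\le a(8k/\delta)^k,
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:instance}}
The main step shows that reweighting a log-concave measure cannot greatly change the square root of its divergence from the Gaussian.

\begin{lemma}\label{lem:triangle}
Let $\nu$ be log-concave, and let $\rho$ be a probability measure with $d\rho/d\nu$ bounded. Put $\delta^2=\kl\rho\nu+W_2^2(\rho,\nu)$. Then
\[
\left|\sqrt{\kl\rho\gamma}-\sqrt{\kl\nu\gamma}\right|\le6\delta .
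\]
\end{lemma}
\begin{proof}
Write $D=\kl\nu\gamma$ and $h=\kl\rho\nu$. The assumption on $\rho$ makes $\kl\rho\gamma$ finite. In the notation of Appendix \ref{app:facts}, let $F_t=\log(d\nu_t/d\gamma_t)$. The measure $\nu_t$ is log-concave, and it is a mixture of Gaussians with covariance $t(1-t)I$. Thus $-I/(t(1-t))\preceq\nabla^2\log\nu_t\preceq0$, which means
\begin{equation}\label{eq:hess}
-\frac{I}{1-t}\preceq\nabla^2F_t\preceq\frac It .
\end{equation}

\emph{Coupling.} Let $Y$ be the F\"ollmer process of $\rho$, with $dY_t=u_t\,dt+dB_t$. Adding the same Gaussian noise to an optimal coupling of $\rho$ and $\nu$ shows that $W_2(\rho_{1/2},\nu_{1/2})\le W_2(\rho,\nu)/2$. Using $Y_{1/2}$ and independent randomness, we may therefore choose $X_{1/2}\sim\nu_{1/2}$ with
\[
w^2:=\ee|Y_{1/2}-X_{1/2}|^2\le W_2^2(\rho,\nu)/4 .
\]
On $[1/2,1)$, solve $dX_t=v_t\,dt+dB_t$ with $v_t=\nabla F_t(X_t)$ and the same $B$. By \eqref{eq:hess} the drift is Lipschitz, uniformly on compact time intervals. So there is a unique strong solution, and it has the law of the F\"ollmer process of $\nu$ on this interval. The process $X$ is Markov in the joint filtration, so $v_t$ is a martingale in that filtration.

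Put $\Delta_t=Y_t-X_t$, so that $\dot\Delta_t=u_t-v_t$, and define
\[
q(t)^2=\int_{1/2}^t\ee|\dot\Delta_s|^2\,ds,\qquad
a(t)=\kl{\rho_t}{\gamma_t}-\kl{\nu_t}{\gamma_t},\qquad
h(t)=\kl{\rho_t}{\nu_t}.
\]
By \eqref{eq:follmer}, $q(t)$ is finite. By data processing, $0\le h(t)\le h$.

\emph{Two formulas for $a(t)$.} First, $a(t)=h(t)+\ee[F_t(Y_t)-F_t(X_t)]$. Taylor's theorem and \eqref{eq:hess} give
\begin{equation}\label{eq:static}
a(t)=h(t)+\ee\langle v_t,\Delta_t\rangle+R(t),\qquad
-\frac{\ee|\Delta_t|^2}{2(1-t)}\le R(t)\le\frac{\ee|\Delta_t|^2}{2t}.
\end{equation}
Second, \eqref{eq:follmer} gives
\begin{equation}\label{eq:dynamic}
a(t)-a(1/2)=\frac{q(t)^2}2+\int_{1/2}^t\ee\langle v_s,\dot\Delta_s\rangle\,ds .
\end{equation}
By the martingale property, the last integral equals
\[
\ee\langle v_t,\Delta_t-\Delta_{1/2}\rangle=\ee\langle v_t,\Delta_t\rangle-\ee\langle v_{1/2},\Delta_{1/2}\rangle .
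\]
The linear terms therefore cancel when we compare \eqref{eq:static} and \eqref{eq:dynamic}, leaving
\[
\frac{q(t)^2}2=h(t)-h(1/2)+R(t)-R(1/2)\le h+\frac{\ee|\Delta_t|^2}{2t}+w^2 .
\]
By Cauchy--Schwarz,
\[
\ee|\Delta_t|^2\le\left(w+\sqrt{t-1/2}\;q(t)\right)^2\le3w^2+\tfrac32(t-\tfrac12)q(t)^2 .
\]
It follows that $q(t)^2/2\le h+4w^2+3q(t)^2/8$. Hence $q(t)^2\le8\delta^2$ for all $t<1$.

\emph{Conclusion.} The function $\ee|v_t|^2$ is nondecreasing and $\int_{1/2}^1\ee|v_t|^2\,dt\le2D$, so $\ee|v_{1/2}|^2\le4D$. Thus \eqref{eq:static} gives $|a(1/2)|\le\delta^2+\delta\sqrt D$. Letting $t\to1$ in \eqref{eq:dynamic} gives $|a(1)-a(1/2)|\le4\delta^2+4\delta\sqrt D$. Altogether,
\[
\left|\kl\rho\gamma-D\right|\le5\delta\sqrt D+5\delta^2 .
\]
This implies $\sqrt{\kl\rho\gamma}\le\sqrt D+3\delta$. The other direction is trivial if $\sqrt D\le5\delta$, and otherwise follows on dividing by $\sqrt D$.
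\end{proof}

\begin{lemma}\label{lem:condition}
Let $\nu$, $D$ and $\kappa$ be as in Theorem \ref{thm:instance}. If a probability measure $\rho$ satisfies $\rho\le\nu/p$, then
\[
\left|\sqrt{\kl\rho\gamma}-\sqrt D\right|\le C\kappa\log(e/p).
\]
\end{lemma}
\begin{proof}
We have $\kl\rho\nu\le\log(1/p)$, so by Lemma \ref{lem:triangle} it suffices to bound $W_2(\rho,\nu)$. Applying (F2) to $\dist(\cdot,S)$ shows that any two sets of $\nu$-measure at least $\eta$ satisfy $\dist(S,S')\le C\kappa\log(e/\eta)$.

Let $\phi,\psi$ be bounded continuous functions with $\psi(y)-\phi(x)\le|x-y|^2$. For $0<u<1$, let $\phi^*(u)$ be the $u$-quantile of $\phi$ under $\nu$, and let $\psi^*(u)$ be that of $\psi$ under $\rho$. The sets $S=\{\phi\le\phi^*(u)\}$ and $S'=\{\psi\ge\psi^*(u)\}$ have $\nu$-measure at least $u$ and $p(1-u)$, respectively. Hence
\[
\psi^*(u)-\phi^*(u)\le\dist(S,S')^2\le C\kappa^2\log^2\frac e{pu(1-u)} .
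\]
Integrating over $u$ gives $\ee_\rho\psi-\ee_\nu\phi\le C\kappa^2\log^2(e/p)$. By Kantorovich duality, the same bound holds for $W_2^2(\rho,\nu)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:instance}]
Let $M=M_\epsilon$. For the lower bound, take $\rho=\min(g,M)\gamma/(1-\epsilon)$. Then $\rho\le\nu/(1-\epsilon)$ and $\kl\rho\gamma\le\log N_\epsilon+\log\frac1{1-\epsilon}$, so Lemma \ref{lem:condition} applies.

For the upper bound, take $\rho=\nu(\cdot\mid g\ge M)$. The conditioning event has probability at least $\cE_M=\epsilon$, so $\rho\le\nu/\epsilon$. Also $\kl\rho\gamma\ge\max(0,\log M)$. Lemmas \ref{lem:condition} and \ref{lem:basic} give the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:window}]
By (F3), there is a set $S$ with $\nu(S)\ge1/2$ such that $h=\dist(\cdot,S)$ has mean at least $c\sqrt{C_P(\nu)}$. Since $h$ vanishes with probability at least $1/2$, we have $\ee_\nu h^2\le2\Var_\nu h\le2C_P(\nu)$. Put $r=\ee_\nu h/2$ and $S'=\{h\ge r\}$. The Paley--Zygmund inequality gives $\nu(S')\ge2\epsilon_0$ for a universal $\epsilon_0\in(0,1/4]$.

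For $L>0$, let $p_L=\min(\nu,L\gamma)$, a function with integral $1-\cE_L$. Put $M=M_{\epsilon_0}$ and $M'=Me^{-r^2/8}$. The integrals of $p_M$ over $S$ and over $S'$ are both at least $\epsilon_0$. For $x\in S$ and $y\in S'$, log-concavity of $\nu$ and the identity $\gamma(\frac{x+y}2)=e^{|x-y|^2/8}\sqrt{\gamma(x)\gamma(y)}$ give
\[
p_{M'}\left(\frac{x+y}2\right)\ge\sqrt{p_M(x)p_M(y)} .
\]
By (F1), $\int p_{M'}\ge\epsilon_0$. This implies both $M_{1-\epsilon_0}\le M'$ and $M'\ge\epsilon_0$. Lemma \ref{lem:basic} now gives $N_{1-\epsilon_0}\le CM'\le Ce^{-r^2/8}N_{\epsilon_0}$, and $r^2\ge c\,C_P(\nu)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:pinsker}}
Here $N_{1/2}=1$, so Proposition \ref{prop:every} and \eqref{eq:cp} give $C_P(\nu)\le C$. Write $H^2=H^2(\nu,\gamma)$ and $\eta=\cE_2\le1/2$. Both $(x-2)_+$ and $(\min(x,2)-1)^2$ are at most $C(\sqrt x-1)^2$ for $x\ge0$. Hence $\rho=\min(g,2)\gamma/(1-\eta)$ satisfies
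\[
\chi^2(\rho\|\gamma)\le4\,\ee_\gamma(\min(g,2)-1)^2\le CH^2,
\qquad
\chi^2(\rho\|\nu)\le\frac1{1-\eta}-1\le CH^2 .
\]
KL divergence is at most $\chi^2$ divergence, and (F4) gives $W_2^2(\rho,\nu)\le CH^2$. Lemma \ref{lem:triangle} therefore yields $\sqrt{\kl\nu\gamma}\le CH$. \qed

\end{document}
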